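\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\renewcommand{\labelenumi}{(\alph{enumi})}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LR}{\mathcal{L}_R}
\newcommand{\LS}{\mathcal{L}_S}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\tran}{^{\mathsf t}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Short Proofs of Thresholding and Balancing\\
in Diagonal Linear Networks with Weight Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

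\begin{document}
\maketitle

\begin{abstract}
Clara, Langer, and Schmidt-Hieber determined the critical points of a diagonal
linear network whose weights are perturbed by normal noise. The layers are
balanced, the predictor is stationary for a fractional penalty, and for
orthonormal data it arises from the true parameter by shrinkage and
thresholding. We derive all three statements from one identity, written in
terms of the share of signal in each noisy weight. The threshold is then the
maximum of $s^{L-2}(1-s)^L$ in disguise, with $L$ the depth. We also give short
proofs of their four theorems on the training dynamics, under weaker conditions
on the step-size, and correct a constant that is invalid for rank-deficient
designs.
\end{abstract}

\section{Introduction}

Sharpness-aware minimization favors parameters at which the loss is insensitive
to small perturbations \citep{foret}. Its stochastic variant, S-SAM, evaluates
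each gradient after adding normal noise to the weights, and so minimizes a
Gaussian average of the loss. \citet{cls}, abbreviated CLS below, studied this
method for diagonal linear networks of arbitrary depth $L$.

We take their description of the critical points (CLS, Theorem~2) as their main
theorem and prove it in full. The argument rests on a choice of variable. If a
weight $a$ receives noise of variance $\eta^2$, then the signal accounts for
the share $s=a^2/(a^2+\eta^2)$ of its second moment. Stationarity forces this
share to agree across layers. For orthonormal data, the factor by which the
true coefficient shrinks is exactly $s^{L-1}$.

CLS also prove four theorems on the dynamics of the diagonal model, and these
have their longest proofs. We treat them as well. Our Theorems~2 and 5--8 carry
the same numbers as their counterparts in the revised arXiv version of CLS.

\subsection{Contributions}

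We address three questions.
\begin{itemize}
\item Why are critical points balanced, shrunken, and thresholded? Each
property is read off from the identity \eqref{eq:key}. The shrinkage analysis
in CLS uses a discussion of signs, Descartes' rule, a binomial expansion to
prove convexity, and two comparison functions. None of these is needed here.
(Theorem~\ref{thm:crit})

\item Why does training balance the layers? The sum and the difference of two
weights on the same path are each multiplied by a scalar in every step. This
replaces the separate estimation of three discretization errors.
(Theorems~\ref{thm:flow} and~\ref{thm:bal})

\item Why does training approach critical points? Orthogonality of monomials
bounds the Hessian without computing any of its entries. Moreover, projecting
onto a large ball cannot increase the loss, which removes the need for Clarke
normal cones and the convergence theorem of \citet{ddkl}.
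(Theorems~\ref{thm:desc} and~\ref{thm:proj})
\end{itemize}
No result of CLS is used in our proofs. Apart from calculus and textbook
probability, the only external input is a theorem of \citet{ama}. As in CLS, it
enters in the last assertion of Theorem~\ref{thm:desc}.

\subsection{Related Work}

\textit{Landscape:} The statements reproved here are due to CLS, and we know of
no earlier proofs other than theirs. From them we keep the bias-variance
computation of the loss, the multiplication of each partial derivative by its
weight, and the use of the quadratic part of the regularizer for coercivity.
The two-layer regularizer appears in \citet{orvieto}. Passing from balanced
factors to fractional penalties is familiar from \citet{hoff} and
\citet{kolb}. For weight decay with noisy neurons, \citet{ziyin} obtain
thresholds and two-sided bounds from a scalar equation.

\textit{Balancing:} Exact multiplicative recursions for the imbalance of
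unregularized scalar networks are known, see \citet{ginsburg} and
\citet{hofmann}. The former also derives exponential balancing for the flow
with weight decay, and \citet{liang} study scalar factorization at large
step-sizes. Lemma~\ref{lem:pair} reduces the noisy network of any depth to such
a two-factor problem, with coefficients controlled by the loss.

\textit{Descent Methods:} Our Hessian bound uses an elementary case of the
Gaussian Bernstein--Markov inequality, see \citet{ei} for the general theory.
Deducing descent from a Hessian that is bounded by the loss is a known
technique \citep{clb,vaswani}. Once the projection is dealt with, our
stochastic argument is standard. It follows \citet{rs} and \citet{bt}, and
tracks a power of the gradient norm in the spirit of \citet{bcn}.

\subsection{Organization}

Section~\ref{sec:model} introduces the model and the basic identity.
Section~\ref{sec:land} contains the main theorem, Section~\ref{sec:dyn} the
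results on dynamics, and Section~\ref{sec:conc} some closing remarks. Proofs
are collected in Appendices~\ref{app:land} and~\ref{app:dyn}, the first of
which suffices for the main theorem. Appendix~\ref{app:ex} shows why one
constant of CLS has to be changed.

\subsection{Notation}

Throughout, $L\ge2$ and $\eta>0$. We use $\norm{\cdot}$ for the Euclidean norm,
$\norm{\cdot}_{\mathrm{op}}$ for the operator norm, and $\odot$ for the
entry-wise product. Squares of vectors are taken entry-wise. The support of a
vector is the set of indices of its non-zero entries.

\section{Diagonal Linear Networks with Weight Noise}
\label{sec:model}

Let $X\in\R^{n\times d}$ and $\bY\in\R^n$ hold $n$ observations, scaled by
$n^{-1/2}$. Denote the columns of $X$ by $\bx_j$ and put
$D_j=\norm{\bx_j}^2=(X\tran X)_{jj}$. A parameter
$\bt=(\bw_1,\dots,\bw_L)\in\R^{Ld}$, with entries $w_{\ell j}$, defines the
predictor $\bw=\bw_1\odot\cdots\odot\bw_L$, with entries $w_j$. We write
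$\partial_{\ell j}$ and $\partial_j$ for the derivatives in $w_{\ell j}$ and
$w_j$, and call $\bt$ \emph{balanced} if $\bw_1^2=\dots=\bw_L^2$.

Let $\widetilde\bw$ be the predictor of $\bt+\bxi$, where
$\bxi\sim\mathcal N(\mathbf 0,\eta^2I_{Ld})$. The objective of S-SAM and its
regularizer are
\[
 \LR(\bt)=\E\norm{\bY-X\widetilde\bw}^2,\qquad
 R(\bt)=\LR(\bt)-\norm{\bY-X\bw}^2 .
\]
To evaluate them, set
\[
 P_j=\prod_{\ell=1}^L(w_{\ell j}^2+\eta^2),\qquad
 s_{\ell j}=\frac{w_{\ell j}^2}{w_{\ell j}^2+\eta^2},\qquad
 F(\bw)=\norm{\bY-X\bw}^2-\sum_{j=1}^dD_jw_j^2 .
\]

\begin{lemma}
\label{lem:key}
We have $R=\sum_jD_j(P_j-w_j^2)$, that is, $\LR=F(\bw)+\sum_jD_jP_j$. For all
$\ell$ and $j$,
\begin{equation}
\label{eq:key}
 w_{\ell j}\,\partial_{\ell j}\LR(\bt)
 =w_j\,\partial_jF(\bw)+2D_jP_j\,s_{\ell j}.
\end{equation}
\end{lemma}

The right-hand side of \eqref{eq:key} depends on the layer only through the
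signal share $s_{\ell j}$.

\section{Landscape of the Averaged Loss}
\label{sec:land}

For $S\subset\{1,\dots,d\}$, let $X_S$ be $X$ with the columns outside $S$ set
to zero. The reduced loss of CLS is
\[
 \LS(\bw)=\norm{\bY-X_S\bw}^2
 +\sum_{j\in S}D_j\Big(\big(|w_j|^{2/L}+\eta^2\big)^L-w_j^2\Big).
\]
It ignores the entries outside $S$, which are understood to be zero. If all
$D_j$ are positive, it is differentiable exactly where the entries in $S$ are
non-zero. Its critical points are therefore vectors with support $S$.

\begin{theorem}
\label{thm:crit}
The critical points of $\LR$ have the following properties.
\begin{enumerate}
\item At a critical point, $\nabla_{\bw_\ell}R\odot\bw_\ell$ is the same for
all $\ell$, and $w_{1j}^2=\dots=w_{Lj}^2$ whenever $D_j>0$.

\item Let all $D_j$ be positive. A vector $\bw$ with support $S$ is the
predictor of a critical point of $\LR$ if, and only if,
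$\nabla\LS(\bw)=\mathbf 0$.

\item In addition, let $\bY=X\bw_*$, where $\bw_*$ has support $S$ and the
columns $\bx_j$, $j\in S$, are orthonormal. A vector $\bw$ that vanishes
outside $S$ is the predictor of a critical point if, and only if, each of its
non-zero entries has the form
\begin{equation}
\label{eq:beta}
 w_j=s^{L-1}w_{*j},\qquad\text{where } s\in(0,1)\text{ solves}\quad
 s^{L-2}(1-s)^L=\frac{\eta^{2L}}{w_{*j}^2}.
\end{equation}
For $L=2$, such a value exists precisely when $|w_{*j}|>\eta^2$, and it equals
$\operatorname{sign}(w_{*j})(|w_{*j}|-\eta^2)$. For $L>2$, there are none, one,
or two such values according as $|w_{*j}|$ is less than, equal to, or greater
than
\begin{equation}
\label{eq:thr}
 \Big(1+\frac{L}{L-2}\Big)^{L-1}\Big(\frac{L-2}{L}\Big)^{L/2}\eta^L ,
\end{equation}
and with $\rho=\eta^2/|w_{*j}|^{2/L}$ each of them satisfies
\begin{equation}
\label{eq:bounds}
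 \rho^{L(L-1)/(L-2)}<\frac{w_j}{w_{*j}}<(1-\rho)^{L/2}.
\end{equation}
\end{enumerate}
\end{theorem}

This contains all of Theorem~2 in CLS. We state \eqref{eq:bounds} for the ratio
so that it applies to both signs of $w_{*j}$.

\section{Convergence of the Training Dynamics}
\label{sec:dyn}

All rates below are expressed through
\[
 \mu=\eta^{2L-2}\min_{j}D_j .
\]
CLS use $\mu'=\eta^{2L-2}\sigma^+_{\min}$ instead, with $\sigma^+_{\min}$ the
smallest non-zero eigenvalue of $X\tran X$. They obtain it from the inequality
$\min_jD_j\ge\sigma^+_{\min}$. Whenever this inequality holds, in particular if
$X$ has full column rank, our statements imply theirs. It can fail for
rank-deficient $X$, and Appendix~\ref{app:ex} shows that each of their
Theorems~5--8 can then fail as printed. Thus $\mu$ is a correction, and no
assumption on the rank is made.

Two lemmas prepare the analysis. The first expresses that any two weights on
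one path see a two-layer problem with weight decay $\lambda$.

\begin{lemma}
\label{lem:pair}
Let $a=w_{\ell j}$ and $b=w_{mj}$ with $\ell\ne m$. There are polynomials
$\lambda$ and $g$ in $\bt$ such that
\[
 \partial_a\LR\pm\partial_b\LR=(2\lambda\pm g)(a\pm b),\qquad
 \lambda\ge\mu,\qquad \max\{\lambda,|g|\}\le\LR/\eta^2 .
\]
\end{lemma}

\begin{lemma}
\label{lem:hess}
For every $\bt$,
\[
 R(\bt)\ge\mu\norm{\bt}^2,\qquad
 \ip{\nabla R(\bt),\bt}\ge2\mu\norm{\bt}^2,\qquad
 \norm{\nabla^2\LR(\bt)}_{\mathrm{op}}\le\frac{4L}{\eta^2}\,\LR(\bt).
\]
\end{lemma}

\subsection{Gradient Flow}

\begin{theorem}
\label{thm:flow}
Along the flow $\dot\bt=-\nabla\LR(\bt)$, for all $\ell$, $m$, and $t\ge0$,
\[
 \norm{\bw_\ell^2(t)-\bw_m^2(t)}\le e^{-4\mu t}\,
 \norm{\bw_\ell^2(0)-\bw_m^2(0)} .
\]
\end{theorem}

\subsection{Gradient Descent}

Next, let $\bt_{k+1}=\bt_k-\alpha_k\nabla\LR(\bt_k)$ with step-sizes
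$\alpha_k>0$.

\begin{theorem}
\label{thm:desc}
Let $\delta\in(0,1)$. If $\alpha_k\LR(\bt_k)\le2(1-\delta)\eta^2/(4L)$, then
\begin{equation}
\label{eq:desc}
 \LR(\bt_k)-\LR(\bt_{k+1})\ge\delta\alpha_k\norm{\nabla\LR(\bt_k)}^2 .
\end{equation}
If $\mu>0$ and the step-size condition holds for all $k\ge K$, then
$\sup_{k\ge K}\norm{\bt_k}^2\le\LR(\bt_K)/\mu$. If also
$\sum_k\alpha_k=\infty$, then $\bt_k$ converges to a critical point of $\LR$.
\end{theorem}

In place of $4L$, the condition of CLS has the larger number
$(7L+2\sqrt L)\kappa$, where $\kappa\ge1$ is the effective condition number of
$X\tran X$.

\begin{theorem}
\label{thm:bal}
If $\alpha_k\LR(\bt_k)\le\eta^2/3$, then for all $\ell$ and $m$,
\[
 \norm{\bw_\ell^2(k+1)-\bw_m^2(k+1)}\le(1-2\alpha_k\mu)^2\,
 \norm{\bw_\ell^2(k)-\bw_m^2(k)},
\]
and $(1-2\alpha_k\mu)^2\le1-\alpha_k\mu$.
\end{theorem}

CLS assume $\alpha_k\LR(\bt_k)<\eta^2/(4\kappa)$ together with two further
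bounds on $\alpha_k$, and state the factor $1-\alpha_k\mu'$.

\subsection{The Projected Stochastic Recursion}

In step $k$, S-SAM draws an observation uniformly at random and a perturbation
$\bxi$, independently of each other and of the past. Let $\bG_k$ be the
gradient at $\bt_k$ of the squared error of the perturbed network on this
observation. With $\Pi_r$ the projection onto the centered ball of radius
$r>0$, the projected recursion is $\bt_{k+1}=\Pi_r(\bt_k-\alpha_k\bG_k)$.

\begin{theorem}
\label{thm:proj}
Suppose $\mu>0$, $\sum_k\alpha_k=\infty$, $\sum_k\alpha_k^2<\infty$, and
$r\ge\sqrt L\,\norm{\bY}/(2\sqrt\mu)$. Almost surely, $\LR(\bt_k)$ converges
and $\nabla\LR(\bt_k)\to\mathbf 0$, so that all limit points of the projected
recursion are critical for $\LR$.
\end{theorem}

\section{Conclusion and Outlook}
\label{sec:conc}

The signal share explains the landscape: equality of the shares is balancing,
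and their $(L-1)$-th power is the shrinkage factor. Normality plays no role.
The proofs only need independent centered perturbations of variance $\eta^2$,
with finite moments of all orders in Theorem~\ref{thm:proj}. The proof of the
Hessian bound also applies verbatim to fully connected linear networks. We have
not treated the critical points of those networks, and it would be interesting
to find a matrix version of \eqref{eq:beta}.

\appendix

\section{Proofs for Sections \ref{sec:model} and \ref{sec:land}}
\label{app:land}

\subsection{Proof of Lemma \ref{lem:key}}

The entries of $\widetilde\bw$ are independent, with means $w_j$ and second
moments $P_j$. The bias-variance decomposition therefore gives
$R=\sum_jD_j(P_j-w_j^2)$. The operator $w_{\ell j}\partial_{\ell j}$ sends
$w_j$ to $w_j$ and $P_j$ to $2P_js_{\ell j}$, and annihilates $w_i$ and $P_i$
for $i\ne j$. This gives \eqref{eq:key}. \qed

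\subsection{Proof of Theorem \ref{thm:crit}}

\begin{enumerate}
\item At a critical point, \eqref{eq:key} shows that $D_jP_js_{\ell j}$ does
not depend on $\ell$. Hence neither does
$w_{\ell j}\partial_{\ell j}R=2D_jP_js_{\ell j}-2D_jw_j^2$ nor, if $D_j>0$,
does $w_{\ell j}^2=\eta^2s_{\ell j}/(1-s_{\ell j})$.

\item Every $\bw$ has a balanced factorization $\bt$, and by (a) no other
factorization can be critical. For balanced $\bt$,
\begin{equation}
\label{eq:Ps}
 P_j=\big(|w_j|^{2/L}+\eta^2\big)^L,\qquad
 s_{\ell j}=s_j:=\frac{|w_j|^{2/L}}{|w_j|^{2/L}+\eta^2}.
\end{equation}
For $j\notin S$ all factors of $w_j$ vanish, so
$\partial_{\ell j}w_j=\partial_{\ell j}P_j=0$ and
$\partial_{\ell j}\LR=0=\partial_j\LS$. For $j\in S$, differentiating $\LS$ and
comparing with \eqref{eq:key} gives
\[
 w_j\,\partial_j\LS=w_j\,\partial_jF+2D_jP_js_j
 =w_{\ell j}\,\partial_{\ell j}\LR ,
\]
where $w_j$ and $w_{\ell j}$ are non-zero. Thus the two gradients vanish
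together.

\item By the proof of (b), zero entries of $\bw$ impose no condition, while a
non-zero entry must satisfy $w_j\partial_jF+2D_jP_js_j=0$. Orthonormality gives
$D_j=1$ and $\partial_jF=-2w_{*j}$. Dropping the index $j$, the condition is
$ww_*=Ps$. By \eqref{eq:Ps} we have $w^2=Ps^L$, so the condition and the
definition of $s\in(0,1)$ are equivalent, respectively, to
\[
 w=s^{L-1}w_*\qquad\text{and}\qquad w^2(1-s)^L=\eta^{2L}s^L .
\]
Inserting the first equation into the second turns this pair into
\eqref{eq:beta}.

For $L=2$, this says $s=1-\eta^2/|w_*|$, as claimed. For $L>2$, the function
$s^{L-2}(1-s)^L$ vanishes at $0$ and $1$, and its logarithmic derivative is
$(L-2)/s-L/(1-s)$. It therefore increases strictly up to $s=(L-2)/(2L-2)$ and
then decreases strictly, with maximum $(L-2)^{L-2}L^L/(2L-2)^{2L-2}$. Comparing
this value with $\eta^{2L}/w_*^2$ gives the threshold \eqref{eq:thr} and the
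number of solutions.

Finally, the $L$-th root of the equation for $s$ reads
$\rho=s^{(L-2)/L}(1-s)$. With $t=w/w_*=s^{L-1}$, this means
\[
 \rho+t^{2/L}=t^{(L-2)/(L(L-1))}<1 .
\]
Hence $\rho<t^{(L-2)/(L(L-1))}$ and $t^{2/L}<1-\rho$, which is
\eqref{eq:bounds}. \qed
\end{enumerate}

\section{Proofs for Section \ref{sec:dyn}}
\label{app:dyn}

\subsection{Proof of Lemma \ref{lem:pair}}

Marking perturbed weights by a tilde, write
$\bY-X\widetilde\bw=\bU-\tilde a\tilde b\,\bV$ with
$\bU=\bY-\sum_{i\ne j}\widetilde w_i\bx_i$ and
$\bV=\bx_j\prod_{h\ne\ell,m}\widetilde w_{hj}$. The product $\tilde a\tilde b$
is independent of $(\bU,\bV)$ and has mean $ab$ and variance
$\eta^2(a^2+b^2+\eta^2)$. Therefore
\[
 \LR=q(ab)+\lambda\,(a^2+b^2+\eta^2),\qquad
 q(z)=\E\norm{\bU-z\bV}^2,\qquad
 \lambda=\eta^2\,\E\norm{\bV}^2\ge\eta^{2L-2}D_j ,
\]
where neither the function $q$ nor $\lambda$ involves $a$ or $b$. With
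$g=q'(ab)$, we get $\partial_a\LR=gb+2\lambda a$ and
$\partial_b\LR=ga+2\lambda b$, which proves the identity. Clearly
$\eta^2\lambda\le\LR$, and
\[
 \eta^2|g|=2\big|\E\ip{\bU-ab\bV,\eta^2\bV}\big|
 \le q(ab)+\eta^2\lambda\le\LR . \tag*{\qedsymbol}
\]

\subsection{Proof of Lemma \ref{lem:hess}}

By Lemma~\ref{lem:key}, $R$ is a polynomial in the squared weights with
non-negative coefficients, and the coefficient of $w_{\ell j}^2$ is
$\eta^{2L-2}D_j\ge\mu$. Passing to $\ip{\nabla R,\bt}$ multiplies each monomial
by its degree. This proves the first two bounds.

For the third, fix $\bt$ and a unit vector $\bv\in\R^{Ld}$. For $\R^n$-valued
polynomials, put $\ip{p_1,p_2}_*=\E\ip{p_1(\bt+\bxi),p_2(\bt+\bxi)}$. Suppose
$p$ has degree at most $L$ and is affine in each scalar variable. Then
$p(\bt+\bxi)=\sum_{|I|\le L}\mathbf c_I\prod_{i\in I}\xi_i$, where $I$ runs
over subsets of $\{1,\dots,Ld\}$. These monomials are orthogonal, so together
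with the Cauchy--Schwarz inequality,
\[
 \norm{\partial_{\bv}p}_*^2\le\sum_{i=1}^{Ld}\norm{\partial_{\theta_i}p}_*^2
 =\sum_I|I|\,\eta^{2|I|-2}\norm{\mathbf c_I}^2
 \le\frac{L}{\eta^2}\norm{p}_*^2 .
\]
Both the residual $p=\bY-X\bw$ and $\partial_{\bv}p$ are polynomials of this
kind, and $\LR(\bt)=\norm{p}_*^2$. Hence
\[
 |\partial_{\bv}^2\LR(\bt)|
 =\big|2\norm{\partial_{\bv}p}_*^2+2\ip{p,\partial_{\bv}^2p}_*\big|
 \le\frac{4L}{\eta^2}\,\LR(\bt). \tag*{\qedsymbol}
\]

\subsection{Proof of Theorems \ref{thm:flow} and \ref{thm:bal}}

It suffices to treat a single entry $a^2-b^2=(a+b)(a-b)$ of
$\bw_\ell^2-\bw_m^2$. Along the flow, Lemma~\ref{lem:pair} gives
$\frac{\mathrm d}{\mathrm dt}(a^2-b^2)=-4\lambda(a^2-b^2)$ with
$\lambda\ge\mu$. This proves Theorem~\ref{thm:flow}.

A gradient step multiplies $a\pm b$ by $1-\alpha_k(2\lambda\pm g)$. Both
numbers are non-negative, since
$\alpha_k(2\lambda+|g|)\le3\alpha_k\LR(\bt_k)/\eta^2\le1$. Thus $a^2-b^2$ is
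multiplied by their product, which satisfies
\[
 0\le(1-2\alpha_k\lambda)^2-\alpha_k^2g^2\le(1-2\alpha_k\mu)^2
 \le1-\alpha_k\mu
\]
because $0\le2\alpha_k\mu\le2\alpha_k\lambda\le1$. This proves
Theorem~\ref{thm:bal}. \qed

\subsection{Proof of Theorem \ref{thm:desc}}

We may assume $u=\norm{\nabla\LR(\bt_k)}>0$. Put
$\varphi(t)=\LR(\bt_k-t\nabla\LR(\bt_k))$, so that $\varphi'(0)=-u^2$. Let
$T\in(0,\alpha_k]$ be maximal with $\varphi\le\varphi(0)$ on $[0,T]$. On this
interval, Lemma~\ref{lem:hess} gives
$\varphi''\le4L\eta^{-2}\varphi(0)u^2\le2(1-\delta)u^2/\alpha_k$. By Taylor's
theorem, $\varphi(T)\le\varphi(0)-\delta Tu^2<\varphi(0)$. Maximality now
forces $T=\alpha_k$, which proves \eqref{eq:desc}. Under the next hypothesis,
$\mu\norm{\bt_k}^2\le\LR(\bt_k)\le\LR(\bt_K)$ for $k\ge K$.

For convergence, we use Theorem~3.2 of \citet{ama}. It implies that a bounded
sequence $\bt_k$ converges if there are a real-analytic $f$ and $\delta>0$ such
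that, for all large $k$,
\[
 f(\bt_k)-f(\bt_{k+1})\ge\delta\norm{\nabla f(\bt_k)}\,
 \norm{\bt_{k+1}-\bt_k},
\]
and $f(\bt_{k+1})=f(\bt_k)$ only if $\bt_{k+1}=\bt_k$. For $f=\LR$, both
conditions follow from \eqref{eq:desc}. Summing \eqref{eq:desc} gives
$\sum_k\alpha_k\norm{\nabla\LR(\bt_k)}^2<\infty$, so the limit is critical when
$\sum_k\alpha_k=\infty$. \qed

\subsection{Proof of Theorem \ref{thm:proj}}

The predictor is homogeneous of degree $L$ in $\bt$. For $\norm{\bt}\ge r$,
Lemma~\ref{lem:hess} therefore gives
\[
 \ip{\nabla\LR(\bt),\bt}=2L\ip{X\bw-\bY,X\bw}+\ip{\nabla R(\bt),\bt}
 \ge-\tfrac L2\norm{\bY}^2+2\mu r^2\ge0 .
\]
CLS use this estimate on the boundary sphere. Applied along rays, it shows that
$\LR(\Pi_r\bt)\le\LR(\bt)$ for every $\bt$.

Let $k\ge1$, so that $\bt_k$ lies in the ball. Write $\E_k$ for the expectation
given $\bt_0,\dots,\bt_k$, put $u_k=\norm{\nabla\LR(\bt_k)}$, and let $C$
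denote deterministic constants independent of $k$. The sampled loss is a
polynomial in $\bt$ with mean $\LR$, and its coefficients have finite moments
of all orders. Thus $\E_k\bG_k=\nabla\LR(\bt_k)$, and each conditional moment
of $\bG_k$ is bounded uniformly in $k$. Expanding the polynomial
$\LR(\bt_k-\alpha_k\bG_k)$ in the bounded variable $\alpha_k$ gives
\[
 \E_k\LR(\bt_{k+1})\le\E_k\LR(\bt_k-\alpha_k\bG_k)
 \le\LR(\bt_k)-\alpha_ku_k^2+C\alpha_k^2 .
\]
Hence $\LR(\bt_k)+C\sum_{i\ge k}\alpha_i^2$ is a non-negative supermartingale,
so $\LR(\bt_k)$ converges almost surely. Taking expectations and summing also
gives $\sum_k\alpha_k\E u_k^2<\infty$.

On the ball, $\nabla\LR$ is bounded and Lipschitz. As $\Pi_r$ is non-expansive,
$|u_{k+1}-u_k|\le C\alpha_k\norm{\bG_k}$. The identity
$y^3-x^3=3x^2(y-x)+(y+2x)(y-x)^2$ now yields
\[
 \sum_{k\ge1}\E|u_{k+1}^3-u_k^3|
 \le C\sum_{k\ge1}\big(\alpha_k\E u_k^2+\alpha_k^2\big)<\infty .
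\]
So $u_k$ converges almost surely. Its limit is zero, because
$\sum_k\alpha_ku_k^2<\infty$ almost surely while $\sum_k\alpha_k=\infty$. \qed

\section{The Constant for Rank-Deficient Designs}
\label{app:ex}

This appendix is not used in any proof above. It shows that Theorems~5--8 of
CLS can fail with their constant $\mu'$. Take $n=1$, $X=(1,1,1,1)$, $L=2$, and
$\eta=1$. Then $\mu=1$, $\mu'=4$, and
\[
 \LR(\bt)=\big(Y-\ip{\bw_1,\bw_2}\big)^2+\norm{\bt}^2+4 .
\]

First let $Y=0$ and start from $\bw_2=\mathbf 0\ne\bw_1$. Then $\bw_2$ stays
zero. The flow multiplies the imbalance by $e^{-4t}>e^{-4\mu't}$ for $t>0$, and
a gradient step of any size $\alpha>0$ multiplies it by
$(1-2\alpha)^2>1-\alpha\mu'$. The bound $\norm{\bt_0}^2\le\LR(\bt_0)/\mu'$
fails once $\norm{\bt_0}^2>4/3$. This covers Theorems~5 and~7 and the norm
bound in Theorem~6.

For Theorem~8, let $Y=2$ and $r=1>\sqrt L\,|Y|/(2\sqrt{\mu'})$. A critical
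point satisfies $\bw_1=c\bw_2$ and $\bw_2=c\bw_1$ with $c=2-\ip{\bw_1,\bw_2}$.
On the unit ball $B$ we have $c\ge3/2$, so the origin is the only critical
point there, and its loss is $8$. Start from
$\bw_1=\bw_2=(2^{-1/2},0,0,0)$, where the loss is $29/4$.

Following \citet{dd}, let $\beta$ bound $\norm{\nabla^2\LR}_{\mathrm{op}}$ on
$B$ and consider the continuous function
$M(\bt)=\min_{\bv\in B}\{\LR(\bv)+\beta\norm{\bv-\bt}^2\}$. For $\bt\in B$ with
minimizer $\bv$, Taylor's theorem gives
\[
 \ip{\nabla\LR(\bt),\bv-\bt}\le M(\bt)-\LR(\bt)\le0 .
\]
In particular, $M(\mathbf 0)=8$. With $\bv$ a minimizer for $\bt_k$, the same
inequality and non-expansiveness of the projection give
\[
 \E_kM(\bt_{k+1})\le\LR(\bv)+\beta\,\E_k\norm{\bv-\bt_k+\alpha_k\bG_k}^2
 \le M(\bt_k)+C\alpha_k^2 ,
\]
where $C$ does not depend on the step-sizes. Choose these with
$\sum_k\alpha_k=\infty$ and $C\sum_k\alpha_k^2<3/4$. Then
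$\sup_k\E M(\bt_k)<8$, so by bounded convergence $\bt_k$ does not tend to the
origin almost surely. With positive probability, it has a limit point that is
not critical.

\end{document}
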